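# How Fast Can Trust-region Boosting Be? Nearly Tight Round Bounds When Learners and Radii Are Chosen Freely

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region Boosting (TRBoost) keeps a new learner only if the ratio of actual to predicted loss reduction exceeds a threshold $\eta\ge0$. We study the best convergence compatible with this test when each round changes the coefficient of one of $m$ fixed learners, and the learner and radius may be chosen freely.

With a linear model of the loss and $\eta=0$, every smooth strongly convex objective with condition number $\kappa$ can be minimized *exactly* in $O(m\sqrt\kappa\log(2m\kappa))$ rounds. For $0\le\eta\le1/8$, halving the excess loss takes $m(\sqrt\kappa+\eta\kappa)$ rounds in the worst case, up to a logarithmic factor. For the logistic loss and $\eta=0$, every dataset admits a run with excess loss $O(\log^2T/T^2)$, and on some dataset no run achieves $o(1/T^2)$.

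A model with the exact Hessian excludes these rates in the worst case. In particular, there are regression datasets on which no choice of stumps and radii gives it a quadratic rate. The upper bounds prove that short runs exist, but do not find them efficiently.

## 1 Introduction

Gradient Boosting Machines (GBMs) build a predictor by adding one learner at a time (Friedman, 2001). First-order machines compute the new learner from gradients, and second-order machines also use Hessians. Luo, Wei, Man and Xu (2022) place both in a trust-region framework, TRBoost. A radius controls the size of each learner, and a ratio test decides whether it joins the ensemble. They state a quadratic rate for the mean squared error (MSE) and, under weak learnability, a linear rate for the logistic loss. They also argue that the Hessian improves on what the gradient achieves alone.

We ask how far *any* change to the selection of learners and radii could improve such a method. Without restrictions on the steps, $m$ rounds would suffice to write down any combination of $m$ learners. The ratio test, however, requires every single round to lower the loss. In a narrow valley this forces a zigzag, and it excludes the usual forms of acceleration, which rescale earlier learners or let the loss rise.

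We show that acceleration is nevertheless possible. A step that crosses the valley and lands almost as high as it started allows the next step to be longer. This is familiar in two dimensions. We prove that it can be arranged for every smooth convex objective, with nearly optimal dependence on the dimension. The proof counts the reachable points and shows that their total weight keeps growing until the target is reached.

All results concern one coefficient per round and freely chosen learners and radii. The contributions are as follows:

- With the linear model and $\eta=0$, some run reaches the exact minimizer of any smooth strongly convex objective in at most $150m\sqrt\kappa\log(100m\kappa)$ rounds. This is optimal up to the logarithm, already for MSE with stumps.
- For the linear model and $0\le\eta\le1/8$, we determine the worst-case cost of the threshold up to logarithms. A halving takes $m(\sqrt\kappa+\eta\kappa)$ rounds in the strongly convex case. The best rate of an infinite run for the logistic loss is $T^{-2}+\eta T^{-1}$, with no weak learning assumption and with constants depending on the data.
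- With the exact Hessian, the best worst-case rates are no better than $e^{-O(T/(m\kappa))}$ for MSE and $1/T$ for the logistic loss. Thus the quadratic rate stated for MSE does not hold for stumps in general.

## 2 Backgrounds

### 2.1 Gradient Boosting and Related Work

Boosting over a finite family of learners is coordinate descent on their coefficients. For the logistic loss, Telgarsky (2012) proves a linear rate when the data are weakly learnable or the infimum is attained. For general data he proves an $O(1/T)$ rate, with a matching example for his method. Mukherjee, Rudin and Schapire (2013) obtain related bounds for AdaBoost. Sun, Zhang and Zhou (2014) prove a linear rate for Newton boosting under weak learnability, and the analysis of TRBoost follows theirs.

Other fast rates use additional structure. Lu et al. (2020) obtain $O(1/T^2)$ with momentum. Zozoulenko et al. (2026) obtain it for regularized Newton boosting, assuming a weak gradient edge and a bounded sublevel set. Chowdhary, Newman and Verma (2026) prove superlinear convergence of a trust-region booster whose learners approach full Newton steps.

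Accelerated coordinate descent needs $O(m\sqrt\kappa\log(1/\varepsilon))$ iterations (Nesterov, 2012; Lee and Sidford, 2013), but its iterates change in many coordinates at once. Step-size schedules can accelerate gradient descent without momentum, using steps that may raise the objective (Altschuler and Parrilo, 2023).

The closest precedent is successive over-relaxation. Young (1954) obtains a $\sqrt\kappa$ dependence for consistently ordered linear systems. Ishiwata and Muroya (1999) obtain finite termination for tridiagonal systems with specially chosen relaxation parameters. Our bounds require neither matrix structure nor a quadratic objective, and we know of no earlier accelerated bound for descending coordinate steps in this generality.

Two ideas behind the proofs come from elsewhere. Bounding a path length by the growth of a reachable set is the method used by Bonifas et al. (2014) for diameters of polyhedra. Our cancellation along coordinate lines was suggested by the balance of flows in event-chain Monte Carlo (Bernard, Krauth and Wilson, 2009).

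### 2.2 Trust-region Method

In one variable, a trust-region step minimizes a model $gt+\frac12Bt^2$ over $|t|\le r$, where $g$ is the derivative of the objective. For $B\ge0$ and $g\ne0$, the solution and its reduction ratio are

$$
t=-\frac{g}{B+\mu},\qquad \rho=\frac{\text{actual decrease}}{-gt-\frac12Bt^2}. \tag{1}
$$

Choosing $r>0$ amounts to choosing $\mu\ge0$ with $B+\mu>0$. The step is accepted if $\rho>\eta$ (Nocedal and Wright, 1999). The denominator of $\rho$ is positive, so accepted steps strictly lower the objective.

## 3 Trust-region Gradient Boosting with Free Choices

### 3.1 General Formulation

**Objective.** Given samples $(X_i,Y_i)$, an initial predictor $F_0$ and learners $\psi_1,\dots,\psi_m$, let

$$
f(x)=\frac1n\sum_{i=1}^n l\Big(Y_i,\;F_0(X_i)+\sum_{j=1}^m x_j\psi_j(X_i)\Big).
$$

We assume that $f$ is convex and differentiable. We say that it has *condition number* $\kappa=L/\sigma$ if it is $\sigma$-strongly convex and $\nabla f$ is $L$-Lipschitz in the Euclidean norm. For the logistic loss we take $Y_i=\pm1$ and $F_0=0$, and start at $x=0$. Then

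$$
f(x)=\frac1n\sum_i\ell\big((Ax)_i\big),\qquad \ell(u)=\log(1+e^{-u}),\qquad A_{ij}=Y_i\psi_j(X_i).
$$

**Update Strategy.** A round chooses $j$ and $\mu$, and proposes $x+t\mathbf e_j$ by (1) with $g=\partial_jf(x)$. A rejected round leaves $x$ unchanged. A *run* is any sequence of rounds, and $\varepsilon_T$ denotes $f-\inf f$ after $T$ rounds. The free choices replace the greedy fit and the multiplicative update of $\mu$ in TRBoost.

**Models.** Luo et al. consider both of the following models.

- The *Hessian model* has $B=\partial_j^2f(x)$.
- The *linear model* has $B=0$. Every $t$ with $gt<0$ can then be proposed, and $\rho=(f(x)-f(x+t\mathbf e_j))/|gt|$.

By convexity, the accepted steps of the linear model with $\eta=0$ are exactly the coordinate steps that strictly decrease $f$.

### 3.2 Trust-region Boosting Stumps

**Leaf Values.** For MSE, the stump version of TRBoost is an instance of this formulation. A leaf with $n'$ samples, gradient sum $G'$ and curvature sum $B'$ receives the value $-G'/(B'+\alpha n'+\beta)$. Take $\beta=0$, and let $F_0$ be the mean label.

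Each leaf value is then $\omega$ times the mean residual in that leaf. Here $\omega=2/\alpha$ in the linear model and $\omega=2/(2+\alpha)\le1$ in the Hessian model. The residual has mean zero and keeps it. Hence the new stump is a multiple of the centered indicator of one leaf. We take these centered indicators, scaled to unit empirical norm, as the learners. In the linear model,

$$
\rho=1-\omega/2. \tag{2}
$$

**Scope.** We do not claim lower bounds for trees whose leaves have independently chosen radii and are tested jointly.

## 4 Theoretical Analysis

We first state the upper and lower bounds for the linear model and prove them in turn. We then discuss the Hessian model. Two lemmas are proved in Appendix A.

### 4.1 Convergence analysis

**Theorem 1 (Exact termination).** *Let $f:\mathbb R^m\to\mathbb R$ have condition number $\kappa$. From every starting point, some run of the linear model with $\eta=0$ reaches the minimizer in at most $150\,m\sqrt\kappa\log(100m\kappa)$ rounds.*

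For MSE on any dataset, we may apply the theorem to stumps that form a basis of the span of all centered stumps. It then gives the exact least-squares stump ensemble, with $\kappa$ the condition number of their Gram matrix. Likewise, every positive definite linear system can be solved exactly by this many single-equation relaxations with parameters in $(0,2)$. The order and the parameters depend on the system and the starting point.

**Theorem 2 (Rates under a threshold).** *Use the linear model with $0\le\eta\le1/8$.*

*(a) If $f$ has condition number $\kappa$, then from every point some run halves the excess loss in $O(m(\sqrt\kappa+\eta\kappa)\log(2m\kappa))$ rounds. The constant is absolute.*

*(b) For the logistic loss with any matrix $A$, some run satisfies*

$$
\varepsilon_T\le C_A\Big(\frac{\log^2T}{T^2}+\frac{\eta\log T}{T}\Big)\qquad\text{for all }T\ge2,
$$

*where $C_A$ depends only on $A$.*

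**Theorem 3 (Lower bounds).** *Use the linear model with $0\le\eta<1$.*

*(a) For every even $m$ and integer $\kappa\ge2$, there is an MSE dataset with $m$ stumps and condition number $\kappa$ on which every run from $x=0$ needs at least $m(\sqrt\kappa+\eta\kappa)/480$ rounds to halve the excess loss.*

*(b) There is a logistic dataset with three samples and two learners on which every infinite run satisfies*

$$
\limsup_{T\to\infty}T^2\varepsilon_T\ge\frac1{25},\qquad \limsup_{T\to\infty}T\varepsilon_T\ge\frac{\eta}{60}.
$$

#### 4.1.1 Exact termination

Suppose that the minimum is $f(0)=0$. Convexity gives $\sum_i y_i\,\partial_i\log f(y)\ge1$. On the other hand, $y_i\,\partial_i\log f$ has integral zero against $dy_i/y_i$ on any coordinate segment whose endpoints have equal loss. A set in the positive orthant therefore cannot be nearly closed under descending steps unless those steps reach a face $y_i=0$. The proof makes this argument on a finite geometric grid and gives extra weight to the faces.

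**Proof of Theorem 1.** Translate so that the minimizer is $0$ and $f(0)=0$. Then

$$
\tfrac\sigma2\|y\|^2\le f(y)\le\tfrac L2\|y\|^2,\qquad \|\nabla f(y)\|^2\le2Lf(y). \tag{3}
$$

Put

$$
P=100m\kappa,\quad \tau=e^{-P^2},\quad h=\frac1{2\kappa},\quad \Lambda=4m^2P^2,\quad M=\frac{16m\Lambda}{h}.
$$

We have $M=128m^3\kappa P^2\le P^5$ and $P^{10m+1}\le e^{11mP}\le e^{P^2}$. Therefore

$$
\tau\le\frac1{2m\kappa},\qquad (m+1)\tau M^{2m}\le\frac h{16}. \tag{4}
$$

After permuting coordinates and changing signs, the starting point is $x=(a_1,\dots,a_m)$ with $a_1\ge\dots\ge a_m\ge0$. We may assume $a_1>0$. Set $a_{m+1}=0$, and let $s$ be the first index with $a_{s+1}\le\tau^{2m}a_s$. Then $a_s\ge\tau^{2m(m-1)}a_1>0$. Let $z$ be $x$ with its first $s$ coordinates replaced by zero.

We show that $z$ can be reached by at most $150s\sqrt\kappa\log P$ strictly decreasing coordinate steps. Since $z$ has $s$ fewer nonzero coordinates than $x$, repeating this proves the theorem.

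**States and Weights.** For $0\le j<s$, define

$$
\theta_j=\tfrac12\sigma a_s^2\tau^{3j},\qquad \delta_j=\tau\sqrt{\theta_j/L},\qquad \Phi_j=\log(f+\theta_j).
$$

By (3), we have $f(z)/\theta_j\le m\kappa\tau^{4m-3j}$ and $f(x)/\theta_j\le m\kappa\tau^{-4m(m-1)-3j}$. Together with (3) and (4), this gives

$$
f(z)\le\tau\theta_j,\qquad \log\big(1+f(x)/\theta_j\big)\le\Lambda,\qquad \|\nabla\Phi_j\|\le\sqrt{L/\theta_j}. \tag{5}
$$

A *state of level $j$*, where $0\le j<s$, is a point $y$ with the following properties:

- $f(y)\le f(x)$, and $y_i=a_i$ for $i>s$.
- Exactly $j$ of the first $s$ coordinates are zero.
- Each of the other first $s$ coordinates is at least $\delta_j$ and has the form $y_i=a_i(1-h)^r$ with $r\in\mathbb Z$.

A nonzero coordinate $y_i$, $i\le s$, of such a state satisfies $y_i^2/\delta_j^2\le2\kappa\tau^{-2}f(x)/\theta_j\le e^{2\Lambda}$. It therefore has at most $\Lambda/h+1$ possible values at a given level. Hence there are at most $(\Lambda/h+2)^s\le M^s$ states, and

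$$
\sum_{\text{states }y}M^{\operatorname{level}(y)}\le M^{2s}. \tag{6}
$$

Give a state of level $j$ the weight

$$
w(y)=M^j\frac{f(y)}{f(y)+\theta_j}.
$$

Let $U_k$ be the set of states reachable from $x$ by at most $k$ strictly decreasing coordinate steps through states. Let $Z_k$ be its total weight. The point $x$ is a state with $f(x)\ge\theta_0$, so $\frac12\le Z_k\le M^{2s}$.

**Pointwise Bounds.** For a state $y$ of level $j$ and $i\le s$, put

$$
D_i(y)=M^j\big[\Phi_j(y)-\Phi_j(y-hy_i\mathbf e_i)\big].
$$

This vanishes when $y_i=0$. Smoothness and the inequality $\log(a/b)\ge1-b/a$ give

$$
D_i(y)\ge M^j\,\frac{hy_i\,\partial_if(y)-\frac12Lh^2y_i^2}{f(y)+\theta_j}.
$$

Convexity gives $\sum_{i\le s}y_i\,\partial_if(y)\ge f(y)-f(z)$. By (3), we also have $\frac12Lh^2\|y\|^2\le\frac h2f(y)$ and $\|y\|\|\nabla f(y)\|\le2\sqrt\kappa f(y)$. Using (5), we obtain

$$
\sum_{i\le s}D_i(y)\ge\frac h2w(y)-\tau M^j,\qquad
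\sum_{i\le s}\max\{-D_i(y),0\}\le3h\sqrt\kappa\,w(y). \tag{7}
$$

**Sums along Lines.** Assume that $z$ cannot be reached in at most $k+1$ steps. Fix $i\le s$. Consider a line in direction $\mathbf e_i$ that contains points of $U_k$ with $y_i>0$. These points have a common level $j$. Let $H$ be their largest loss. Add to them all states on the line with $y_i>0$ and $f(y)<H$. Let $V_i$ be the union of the resulting sets over all such lines. Then

$$
\{y\in U_k:y_i>0\}\subseteq V_i\subseteq U_{k+1}.
$$

By strict convexity, the points of $V_i$ on one line are consecutive grid points. Let $y^+$ be the one with the largest $i$th coordinate. Let $y^-$ be obtained from the one with the smallest $i$th coordinate by multiplying that coordinate by $1-h$. The sum of $D_i$ over these points telescopes to

$$
S=M^j\big[\Phi_j(y^+)-\Phi_j(y^-)\big].
$$

Let $y^0$ be the point of the line with $i$th coordinate zero. There are three cases.

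1. Suppose $y_i^-\ge\delta_j$. Since $y^-\notin V_i$, we have $f(y^-)\ge H\ge f(y^+)$. Hence $S\le0$.
2. Suppose $y_i^-<\delta_j$ and $f(y^0)\ge H$. By (5), $|\Phi_j(y^-)-\Phi_j(y^0)|\le\tau$. Hence $S\le\tau M^j$.
3. Suppose $y_i^-<\delta_j$ and $f(y^0)<H$. Then $y^0$ is reachable in at most $k+1$ steps, so $y^0\ne z$. Thus $y^0$ is a state of level $j+1$ in $U_{k+1}$, and one of its first $s$ coordinates is at least $\delta_j$. It follows that $f(y^0)\ge\sigma\delta_j^2/2\ge\theta_{j+1}$, so $w(y^0)\ge M^{j+1}/2$. By (5), $S\le\Lambda M^j\le(2\Lambda/M)\,w(y^0)$.

For fixed $i$, different lines have different points $y^0$. Summing over the lines and using (6), we get

$$
\sum_{y\in V_i}D_i(y)\le\frac h{8m}Z_{k+1}+\tau M^{2s}. \tag{8}
$$

**Growth.** Sum the first inequality of (7) over $U_k$, and write

$$
\sum_{U_k}D_i=\sum_{V_i}D_i-\sum_{V_i\setminus U_k}D_i.
$$

Apply (8) to the first sum on the right and the second inequality of (7) to the other. This yields

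$$
\frac h2Z_k\le\frac h8Z_{k+1}+3h\sqrt\kappa\,(Z_{k+1}-Z_k)+(m+1)\tau M^{2s}.
$$

By (4), the last term is at most $hZ_k/8$. Hence

$$
Z_{k+1}\ge\Big(1+\frac1{13\sqrt\kappa}\Big)Z_k.
$$

Since $\frac12\le Z_k\le P^{10s}$, this can happen at most $14\sqrt\kappa\log(2P^{10s})$ times. Therefore $z$ is reached within $150s\sqrt\kappa\log P$ steps. ∎

#### 4.1.2 Thresholds and the logistic loss

**Proof of Theorem 2.** (a) Apply Lemma 2 with $z$ the minimizer and $\Delta$ the current excess loss. Strong convexity gives $\|z-x\|_1^2\le2m\Delta/\sigma$, so we may take $K=2m\kappa$. Each application multiplies the excess loss by at most $15/16$, and eleven applications halve it.

(b) At a point with excess loss $\varepsilon'>0$, Lemma 1 allows us to apply Lemma 2 with $\Delta=\varepsilon'/2$ and $K=O_A(1/\varepsilon')$. This multiplies the excess loss by at most $31/32$. Repeat indefinitely, or until a minimizer is reached.

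The excess losses at the starts of these phases decrease at least geometrically. For $\varepsilon\le1/2$, the phases that start above $\varepsilon$ therefore use

$$
O_A\big((\varepsilon^{-1/2}+\eta\varepsilon^{-1})\log(1/\varepsilon)\big)
$$

rounds in total. Solving for $\varepsilon$ gives the claim. ∎

#### 4.1.3 Lower bounds

**Proof of Theorem 3(a).** Take two $\pm1$ features. Let the values $(1,-1)$ and $(-1,1)$ occur $\kappa$ times each, and let $(1,1)$ and $(-1,-1)$ occur once each. The features are balanced and have correlation $-c$, where $c=(\kappa-1)/(\kappa+1)$.

Form the Cartesian product of $m/2$ copies of this dataset, and let the label be the sum of all $m$ features. The normalized centered stumps are the features themselves. If $u,v$ are the coefficients of one pair in the residual, that pair contributes

$$
E=u^2+v^2-2cuv=\tfrac{1-c}2(u+v)^2+\tfrac{1+c}2(u-v)^2
$$

to $f$. Thus $\inf f=0$, and the condition number is $\kappa$. Initially $u=v=1$ and $E=E_0=2(1-c)<4/\kappa$.

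To halve $f$, at least $m/6$ pairs must reach $E\le\frac34E_0$. Such a pair has $|u+v|\le\sqrt3$, so the lengths of its steps sum to more than $1/4$.

An accepted step in $u$ has length $|t|=\omega|u-cv|$, with $0<\omega<2(1-\eta)$ by (2). Since $(u-cv)^2\le E\le E_0$, we have $|t|\le4/\sqrt\kappa$. The step lowers $E$ by $t^2(2-\omega)/\omega\ge\eta t^2$. Steps in $v$ behave in the same way.

Suppose that such a pair takes $N$ steps. The bound on their lengths gives $N\ge\sqrt\kappa/16$. Since $\eta\sum t^2\le4/\kappa$, the Cauchy–Schwarz inequality gives $N\ge\eta\kappa/64$. Hence $N\ge(\sqrt\kappa+\eta\kappa)/80$. Summing over these pairs proves the claim. ∎

**Proof of Theorem 3(b).** We use the three-sample example familiar from Telgarsky (2012) and Mukherjee et al. (2013). The rows of $A$ are $(1,-1)$, $(-1,1)$ and $(1,1)$. With $u=x_1-x_2$ and $v=x_1+x_2$, the excess loss satisfies

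$$
3\varepsilon=2\log\cosh(u/2)+\ell(v).
$$

Every run stays in the convex set $\{3\varepsilon\le\log2\}$. On this set $v\ge0$ and $\cosh^2(u/2)\le2$, so the first term has second derivative at least $1/4$. Consequently,

$$
|u|\le5\sqrt\varepsilon,\qquad \partial_j^2f\ge\tfrac1{12},\qquad \varepsilon\ge\tfrac16e^{-v}.
$$

Let $t_k$ be the step taken after $k$ rounds, with $t_k=0$ if it is rejected. It changes each of $u$ and $v$ by $\pm t_k$. Therefore

$$
|t_k|\le10\sqrt{\varepsilon_k},\qquad \varepsilon_T\ge\tfrac16\exp\Big(-\sum_{k<T}|t_k|\Big). \tag{9}
$$

Suppose that $\varepsilon_T\le a^2/T^2$ for all large $T$, with $a<1/5$. Then (9) gives $\varepsilon_T=\Omega(T^{-10a})$, a contradiction. This proves the first bound.

Now let $\eta>0$. An accepted step lowers $f$ by a positive amount that is at most $|gt|-t^2/24$. Hence $|g|\ge|t|/24$, and the ratio test shows that the decrease is at least $\eta t^2/24$. By Cauchy–Schwarz,

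$$
\sum_{T\le k<2T}|t_k|\le\sqrt{24T\varepsilon_T/\eta}.
$$

Suppose that $\varepsilon_T\le\eta/(60T)$ for all large $T$. Then (9) gives $\varepsilon_{2^r}=\Omega(e^{-r\sqrt{0.4}})$. This is a contradiction because $\sqrt{0.4}<\log2$. ∎

Part (b) concerns the rate of one infinite run. It does not bound the final loss of a run designed to stop at a prescribed round.

### 4.2 Discussions on Hessian

The short runs above may step beyond the minimum along a coordinate. Because $\mu\ge0$, the Hessian model never steps farther than Newton's method. No rule for the radius can make up for this.

**Theorem 4 (Limits of the Hessian model).** *Use the Hessian model with any $\eta\ge0$.*

*(a) On the dataset of Theorem 3(a), every run from $x=0$ satisfies*

$$
\varepsilon_T\ge\varepsilon_0\exp\Big(-\frac{8T}{m(\kappa-1)}\Big)\qquad\text{for all }T.
$$

*(b) On the dataset of Theorem 3(b), every infinite run satisfies $\limsup_{T\to\infty}T\varepsilon_T\ge1/240$.*

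**Proof.** (a) This is the classical zigzag in a wedge. Initially each pair satisfies $u,v>0$, $u\ge cv$ and $v\ge cu$. A step in $u$ with $\omega\le1$ replaces it by some $u'\in[cv,u]$. The inequalities are preserved, and $u'\ge c^2u$. The same holds for steps in $v$.

The product of all $m$ residual coefficients is therefore at least $c^{2T}$. Since $E\ge(1-c)(u^2+v^2)$, the inequality of arithmetic and geometric means gives

$$
\varepsilon_T\ge(1-c)\,m\,c^{4T/m}=\varepsilon_0c^{4T/m}.
$$

Finally, $\log(1/c)\le2/(\kappa-1)$.

(b) We may assume that $\varepsilon_T\to0$. The bounds (9) use only descent, so $t_k\to0$. Since $|\ell'''|\le\ell''$, the curvature along a step is at most $e^{|t|}B$. Also $|t|\le|g|/B$. The decrease is thus at least $|gt|(1-e^{|t|}/2)$, which eventually exceeds $|gt|/4$. The last part of the proof of Theorem 3(b) now applies with $1/4$ in place of $\eta$. ∎

In part (a), every leaf contains half the samples, so the parameter $\beta$ can be absorbed into $\alpha$. The bound therefore covers the stump version of TRBoost with the Hessian, any splitting rule and any schedule of $\alpha,\beta\ge0$. Luo et al. derive their quadratic rate for a single instance, where the Newton target is fitted exactly. Theorem 4 shows that this rate does not carry over to stumps. On the same dataset, the linear model admits a run that terminates.

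## 5 Conclusions and Future Work

For boosting with one coefficient per round and freely chosen learners and radii, we have determined the worst-case cost of the trust-region acceptance test up to logarithmic factors. With the linear model, requiring only descent permits exact minimization of smooth strongly convex objectives in about $m\sqrt\kappa$ rounds. It also permits a logistic rate of about $T^{-2}$ on every dataset. A fixed positive threshold, or the exact Hessian in the model, brings back the unaccelerated orders $m\kappa$ and $T^{-1}$.

The main open question is algorithmic. Our proofs find a run by searching a grid whose size is exponential in $m$, given a minimizer or a comparison point. We do not know whether an efficient selection rule achieves the same bounds, or whether the logarithmic factors are necessary.

## Appendix A Related Theory

### A.1 Existing theoretical results

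The following is a consequence of the decomposition of the samples used by Telgarsky (2012) and Mukherjee et al. (2013). We include a proof of the form we need.

**Lemma 1 (Nearby comparison point).** *For the logistic loss with matrix $A$, there is $R=R(A)$ with the following property. For every $x$ with $f(x)\le f(0)$, some $z$ satisfies $\|z-x\|_1\le R$ and $f(z)-\inf f\le\frac12(f(x)-\inf f)$.*

**Proof.** Let $I$ be the set of rows $i$ for which some $d$ satisfies $Ad\ge0$ and $(Ad)_i>0$. Summing and scaling such vectors gives one $d$ with $(Ad)_i\ge1$ on $I$ and $(Ad)_i=0$ elsewhere. Write $f=f_0+f_1$, where $f_1$ collects the rows in $I$. Let $A_0$ consist of the other rows. Moving along $d$ shows that $\inf f=\inf f_0$.

The function $u\mapsto\sum_{i\notin I}\ell(u_i)$ has bounded sublevel sets on the range of $A_0$. Otherwise that range would contain a nonzero vector $A_0d'\ge0$. Adding a large multiple of $d$ to $d'$ would then contradict the definition of $I$. Hence this function has a minimizer $u^*$ on the range of $A_0$.

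Whenever $f(x)\le f(0)$, we can thus solve $A_0v=u^*-A_0x$ with $\|v\|_1$ bounded in terms of $A$. Set $z=x+v+Cd$, where $C=C(A)$ is so large that $(A(v+Cd))_i\ge n+2$ on $I$. Then $f_0(z)=\inf f$.

Every margin at $x$ is at least $-n$, and $\ell(u+n+2)\le\ell(u)/2$ for $u\ge-n$. Therefore $f_1(z)\le f_1(x)/2\le(f(x)-\inf f)/2$. ∎

### A.2 New theoretical results

**Lemma 2 (Accelerated descent under the ratio test).** *Let $f:\mathbb R^m\to\mathbb R$ be convex and differentiable, with each $\partial_if$ being $L$-Lipschitz in the $i$th coordinate. Suppose that $\|z-x\|_1\le R$ and $f(z)\le f(x)-\Delta$, where $\Delta>0$. Put $K=\max\{m,LR^2/\Delta\}$. For $0\le\eta\le1/8$, some run of the linear model from $x$ lowers $f$ by at least $\Delta/16$ in*

$$
O\big((\sqrt{mK}+\eta K)\log(2K)\big)
$$

*rounds. The constant is absolute.*

**Proof.** Translate, rescale, and enlarge $L$ if necessary, so that $z=0$, $R=\Delta=1$ and $L=K$. This does not change $\rho$. With the convention $1/0=\infty$, set

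$$
\lambda=\log(1000K^2),\qquad \Gamma=\min\Big\{\sqrt{K/m},\frac1{32\eta}\Big\},\qquad \nu=\frac{8K\lambda}{\Gamma^2},
$$

$$
d=\frac{\Gamma}{2K},\qquad h=\frac{d}{\lceil16\lambda\sqrt K\rceil}.
$$

These choices give

$$
\tfrac14\le\Gamma\le\sqrt K,\quad \nu\ge8\lambda m,\quad \nu\Gamma h\le\tfrac14,\quad Kh\le\min\Big\{\frac\Gamma2,\frac1{32\lambda}\Big\},\quad \frac4{\nu h}\le17K. \tag{10}
$$

Call a coordinate step $t$ on the grid $x+h\mathbb Z^m$ *good* if it is accepted and lowers $f$ by at least $|t|/16$. Let $U_k$ be the set reachable from $x$ by at most $k$ good steps. Put

$$
W(y)=e^{\nu(f(x)-f(y))},\qquad Z_k=\sum_{y\in U_k}W(y).
$$

Assume that $f>f(x)-1/16$ throughout $U_{k+2}$. Every $y\in U_{k+2}$ then satisfies

$$
\|y-x\|_1\le1,\qquad \|y\|_1\le2,\qquad \sum_iy_i\,\partial_if(y)\ge f(y)-f(0)\ge\tfrac{15}{16}. \tag{11}
$$

**Steep Points.** Fix $i$, and call $y$ *steep* if $g=\partial_if(y)$ satisfies $|g|\ge\Gamma/2$. A downhill step of length $d$ from a steep point lowers $f$ by at least $|g|d/2\ge d/16$. It has $\rho\ge1/2$ and is therefore good. It multiplies $W$ by at least $e^{2\lambda|g|/\Gamma}\ge(2|g|/\Gamma)e^\lambda$. At most two points are sent to the same point, so

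$$
\sum_{\substack{y\in U_{k+1}\\ y\text{ steep}}}\frac{2|\partial_if(y)|}{\Gamma}\,W(y)\le2e^{-\lambda}Z_{k+2}. \tag{12}
$$

**Sums along Lines.** Let $V_i$ consist of the grid points $y$ with $|\partial_if(y)|\le\Gamma$ that have a *witness*. A witness is a point $y'\in U_k$ on the same line in direction $\mathbf e_i$ such that

$$
|\partial_if(y')|\le\Gamma,\qquad f(y)\le f(y')-|y_i-y_i'|/16.
$$

We allow $y'=y$. Otherwise the step from $y'$ to $y$ has $\rho\ge1/(16\Gamma)>\eta$. Thus

$$
\{y\in U_k:|\partial_if(y)|\le\Gamma\}\subseteq V_i\subseteq U_{k+1}.
$$

Split $V_i$ into maximal blocks of consecutive grid points on a line, keeping $y_i\ge0$ and $y_i<0$ separate. Index a block by $r=|y_i|/h=p,p+1,\dots,q$, where $p$ need not be an integer. Write $f_r$ and $W_r$ for the corresponding values. The index $p-1$ refers to the grid point preceding the block in this orientation.

Smoothness gives $y_i\,\partial_if\le r(f_r-f_{r-1})+\frac12Kh|y_i|$. Also $\nu(f_r-f_{r-1})W_r\le W_{r-1}-W_r$. Summation by parts yields

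$$
\sum_{\text{block}}y_i\,\partial_if\,W\le\sum_{\text{block}}\Big(\frac1\nu+\frac{Kh}2|y_i|\Big)W+b,
\qquad b=\frac p\nu(W_{p-1}-W_q). \tag{13}
$$

By convexity and (10), $W_{p-1}\le e^{\nu\Gamma h}W_p\le2W_p$. There are three cases for the boundary term $b$.

1. If $p\le1$, then $b\le2W_p/\nu$.
2. If $p>1$ and $|\partial_if|>\Gamma$ at $p-1$, then the point $p$ is steep. Since $p\le2/h$, we have $b\le17K\,W_p$.
3. Otherwise the point $p-1$ has no witness. The point $q$ has one, so the triangle inequality forces
   $$a:=\frac{f_q-f_{p-1}}{q-p+1}<\frac h{16}.$$
   If $a\le0$, then $b\le0$. If $a>0$, convexity gives $W_r\ge W_{p-1}e^{-\nu a(r-p+1)}$. Summing this geometric series gives
   $$W_{p-1}-W_q\le(e^{\nu a}-1)\sum_{\text{block}}W\le\frac{\nu h}8\sum_{\text{block}}W.$$
   In either event, $b\le\frac18\sum_{\text{block}}|y_i|W$.

Sum (13) over all blocks and all $i$, using (11) and (12). We obtain

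$$
\sum_i\sum_{V_i}y_i\,\partial_if\,W\le\Big(\frac{3m}\nu+Kh+\frac14+34mKe^{-\lambda}\Big)Z_{k+2}\le0.4\,Z_{k+2}. \tag{14}
$$

**Growth.** Multiply the last inequality of (11) by $W$ and sum over $U_k$. We compare the result with (14). By (12), the terms from $U_k$ with $|\partial_if|>\Gamma$ contribute at most $2m\Gamma e^{-\lambda}Z_{k+2}\le0.1\,Z_{k+2}$. Removing the terms from the sets $V_i\setminus U_k$ costs at most $2\Gamma(Z_{k+1}-Z_k)$ in total. Hence

$$
\tfrac{15}{16}Z_k\le\tfrac12Z_{k+2}+2\Gamma(Z_{k+2}-Z_k).
$$

Since $\Gamma\ge1/4$, it follows that

$$
Z_{k+2}\ge\Big(1+\frac1{10\Gamma}\Big)Z_k.
$$

On the other hand, $Z_0=1$, and our assumption gives $Z_{k+2}\le(2/h+1)^me^{\nu/16}$. Since $\log(2/h+1)=O(\lambda)$, the assumption must fail after

$$
O\big(\Gamma(m\lambda+\nu)\big)=O\big(\lambda(m\Gamma+K/\Gamma)\big)=O\big(\lambda(\sqrt{mK}+\eta K)\big)
$$

steps. ∎
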